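# Sharp Design Sensitivity Under Confounding Heterogeneity in Matched Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden bias in a matched study can act more strongly on some outcomes than on others. Frazier, Heng and Zhou (2026) introduced sensitivity models for this confounding heterogeneity. Assuming that the outcomes are independent given the confounders, they proved asymptotic Type I error control and derived a design sensitivity boundary. We strengthen both results. The observed outcomes rule out many configurations of the unmeasured confounder. Randomization inference over the remaining configurations controls Type I error at every sample size, for any number of arbitrarily dependent outcomes. We find the design sensitivity boundary of this analysis and prove that no valid critical value for the same linear statistic can improve it. The new boundary is never worse than the earlier one, and we characterize when it is strictly better. We also find the best Bahadur–Rosenbaum slope attainable with a given statistic. All of this is done both with and without the independence assumption.

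## 1 Introduction

Matching removes bias from measured confounders only, so a matched study usually reports how much hidden bias its conclusion can tolerate. In the classic framework, a parameter $\Gamma$ bounds the within-pair odds of treatment (Rosenbaum, 2002). Several outcomes can be combined by the minimax method (Fogarty and Small, 2016), Scheffé projections (Rosenbaum, 2016), the chi-bar method (Cohen et al., 2020), or sample splitting (Bekerman et al., 2026).

Frazier, Heng and Zhou (2026), hereafter FHZ, extended the amplification of Rosenbaum and Silber (2009) so that each outcome has its own confounding parameter. Their Theorem 2 gives asymptotic validity of the first three methods in the resulting frameworks. Their Theorems 4 and 5 give the design sensitivity boundary and Bahadur–Rosenbaum slope of a fixed nonnegative combination of statistics. To our knowledge, these are the strongest results available for these frameworks.

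Two questions remain. The validity theorem assumes that the outcomes are independent given the confounders, which is doubtful for closely related measurements. *Can this assumption be removed?* The boundary describes one way of choosing a critical value. *What is the best boundary that the model permits?* We make four contributions.

First, we give versions of the three methods that are valid in finite samples, without conditional independence or moment conditions (Theorem 1). The Scheffé and chi-bar tests of FHZ are invalid in this generality (Proposition 1).

Second, we find the design sensitivity boundary, both for a fixed combination and for the three adaptive methods (Theorem 2). We prove a converse within the same models (Theorem 3).

Third, we determine when the new boundary is strictly better (Theorem 4). Under the assumptions of FHZ, with two or more outcomes and positive scores, it is strictly better unless the outcome distribution satisfies an exact identity. The gain can be arbitrarily large. The two types of heterogeneity, which share one boundary in FHZ, can have different sharp boundaries.

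Fourth, we find the optimal Bahadur–Rosenbaum slope of a given statistic (Theorem 5).

Several ingredients come from earlier work. Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994). Rosenbaum (2023) restricted a sensitivity analysis to the biases that survive a test for bias. Our confidence set comes from the outcome models themselves and needs no negative control. Zheng et al. (2022) used dependence among outcomes to bound bias in linear factor models. Our dual formula is analogous to the duality of martingale optimal transport (Beiglböck et al., 2013).

Section 2 recalls the frameworks, and Section 3 defines the analysis. Section 4 treats validity and computation, and Section 5 treats power. Section 6 works out examples, and Section 7 discusses limitations. Formal assumptions and all proofs are in the Supplementary Materials.

## 2 Notation and Background

### 2.1 Matched Pairs with Multiple Outcomes

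There are $I$ pairs and $K$ outcomes. Let $V_i=1$ if the first unit of pair $i$ is treated, and $V_i=-1$ if the second is. Let $Y_i\in\mathbb R^K$ be the first unit's outcomes minus the second's, and put $S_{ik}=\operatorname{sign}(Y_{ik})$. Tests are functions of $\mathbf V=(V_i)$ and $\mathbf Y=(Y_i)$. The hypothesis $\mathbf H_0$ is that treatment changes no outcome of any unit.

We use statistics
$$\mathbf T=\sum_{i=1}^I V_i\psi_i,$$
where the scores $\psi_i\in\mathbb R^K$ may be any functions of $\mathbf Y$. The scores are *standard* if $\psi_{ik}=q_{ik}S_{ik}$, where $q_{ik}\ge0$ is a function of $(|Y_{1k}|,\dots,|Y_{Ik}|)$ that vanishes when $Y_{ik}=0$. FHZ use standard scores, which include the sign, Wilcoxon and permutation $t$ scores.

### 2.2 The Confounding Heterogeneity Frameworks

Null probabilities are conditional on the matching and on all confounders. The pairs are independent, $V_i$ is independent of $Y_i$, and there are unknown vectors $\omega_i=(\omega_{i0},\dots,\omega_{iK})\in\Theta$ with
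$$E(V_i)=\omega_{i0},\qquad E(S_{ik}\mid |Y_{ik}|)=\omega_{ik}\ \text{ on }\{Y_{ik}\neq0\}.\tag{1}$$
A *framework* is any compact set $\Theta\subset(-1,1)^{K+1}$ containing $0$. Write $a=\max_\Theta|\omega_0|$ and $b_k=\max_\Theta|\omega_k|$.

The outcome model of FHZ is $P(Y_{ik}\ge y)=e^{\delta_kw_{ik}}P(Y_{ik}\le-y)$ for all $y>0$, where $w_{ik}\in[-1,1]$ is the within-pair difference in a confounder. This is (1) with $\omega_{ik}=\tanh(\delta_kw_{ik}/2)$. Their Type-I framework, with one confounder per outcome, is
$$\Theta_{\rm I}=\Big\{\Big(\tanh\tfrac{\sum_k\lambda_kw_k}{2},\ \tanh\tfrac{\delta_1w_1}{2},\dots,\tanh\tfrac{\delta_Kw_K}{2}\Big):w\in[-1,1]^K\Big\},$$
where $\lambda_k,\delta_k\ge0$. Their Type-II framework $\Theta_{\rm II}$ is the subset with $w_1=\dots=w_K$. Amplification is Type II with equal $\delta_k$. With $\Lambda=\exp(\sum_k\lambda_k)$ and $\Delta_k=e^{\delta_k}$, each of these frameworks has
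$$a=\frac{\Lambda-1}{\Lambda+1},\qquad b_k=\frac{\Delta_k-1}{\Delta_k+1}.$$
An analyst who regards $\Lambda$ and the $\Delta_k$ only as upper bounds can use $\Theta_{\rm box}=[-a,a]\times\prod_k[-b_k,b_k]$.

Every framework has two versions. The *unrestricted version* assumes nothing further (Assumption S1). The *independent version*, used by FHZ, also assumes that $Y_{i1},\dots,Y_{iK}$ are independent (Assumption S2).

### 2.3 Existing Results

A method is specified by a set $\mathcal K$ of weight vectors. The minimax method uses the coordinate vectors, the chi-bar method uses $\mathbb R_+^K\setminus\{0\}$, and the Scheffé method uses $\mathbb R^K\setminus\{0\}$. FHZ standardize $\kappa^T\mathbf T$ using the following means, variances and covariances of the coordinates of $\mathbf T$:
$$\sum_iq_{ik}\omega_{i0}\omega_{ik},\qquad \sum_iq_{ik}^2(1-\omega_{i0}^2\omega_{ik}^2),\qquad \sum_iq_{ik}q_{il}\omega_{ik}\omega_{il}(1-\omega_{i0}^2).\tag{2}$$
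They maximize the deviate over $\mathcal K$ and then minimize over $\Theta^I$. Their Scheffé and chi-bar critical values are at most $(\chi^2_{K,1-\alpha})^{1/2}$. The covariances in (2) rely on independence, and so does the validity of these two tests.

**Proposition 1 (Failure Without Independence).** *For every $\alpha\in(0,1/2)$, there are $K$ and a null distribution in the unrestricted amplification framework under which the level-$\alpha$ Scheffé and chi-bar tests of FHZ reject with probability above $0.15$ for all large $I$.*

For power calculations, the $(V_i,Y_i)$ are i.i.d. from a law $F$, and $\psi_i$ is approximated by a fixed function $\psi(Y_i)$ (Assumption S3). Let $M$ be the law of $Y$ under $F$. Put $\mu_F=E_F\{V\psi(Y)\}$ and $\phi_k=E|\psi_k(Y)|$. For $\kappa\ge0$, Theorem 4 of FHZ places the design sensitivity boundary (Rosenbaum, 2004) where $\kappa^T\mu_F$ equals
$$B_{\rm FHZ}(\kappa)=a\sum_kb_k\kappa_k\phi_k .$$
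The classic analysis at $\Gamma=\Lambda$ is also valid under (1). Its boundary is where $\kappa^T\mu_F$ equals
$$B_{\rm cl}(\kappa)=a\,E|\kappa^T\psi(Y)|.$$

## 3 Outcome-Calibrated Sensitivity Analysis

A proposed configuration $\boldsymbol\omega=(\omega_1,\dots,\omega_I)$ predicts the signs of the outcomes as well as the treatment. The predictions about outcomes can be checked without using $\mathbf V$. Define the residual
$$r_k(\omega,y)=\operatorname{sign}(y_k)-\omega_k1\{y_k\ne0\}.$$
Let $\xi_k(y)=|y_k|$ in the unrestricted version. In the independent version let $\xi_k(y)=(|y_k|,y_{-k})$, where $y_{-k}$ lists the other coordinates. In both versions, $E\{r_k(\omega_i,Y_i)\mid\xi_k(Y_i)\}=0$ at the true configuration.

With inequalities between vectors read coordinatewise, set
$$R(\boldsymbol\omega)=\max_k\sup_x\Big|\sum_ir_k(\omega_i,Y_i)\,1\{(\omega_i,\xi_k(Y_i))\le x\}\Big|.$$
For $\epsilon\in(0,1)$, retain the configurations in
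$$\mathcal C=\{\boldsymbol\omega\in\Theta^I:R(\boldsymbol\omega)\le\tau_I\},\qquad \tau_I=\{2I\log(2KI^{2K+1}/\epsilon)\}^{1/2}.$$

Given $\mathbf Y$, the $V_i$ are independent with means $\omega_{i0}$. Whatever the dependence among outcomes, $\mathbf T$ then has mean and covariance
$$\mu_{\boldsymbol\omega}=\sum_i\omega_{i0}\psi_i,\qquad \Sigma_{\boldsymbol\omega}=\sum_i(1-\omega_{i0}^2)\psi_i\psi_i^T.$$
With the convention $0/0=0$, put
$$D(\boldsymbol\omega)=\sup_{\kappa\in\mathcal K}\frac{\kappa^T(\mathbf T-\mu_{\boldsymbol\omega})}{(\kappa^T\Sigma_{\boldsymbol\omega}\kappa)^{1/2}}.$$
Let $p(\boldsymbol\omega)$ be the probability that this statistic is at least its observed value when $\mathbf Y$ is fixed and the $V_i$ are redrawn independently with means $\omega_{i0}$. The *calibrated $p$-value* is
$$p_{\mathcal K}=\min\Big\{1,\ \epsilon+\sup_{\boldsymbol\omega\in\mathcal C}p(\boldsymbol\omega)\Big\},\tag{3}$$
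where the supremum is $0$ if $\mathcal C$ is empty. It exceeds the corresponding classic worst-case $p$-value at $\Gamma=\Lambda$ by at most $\epsilon$.

## 4 Statistical Validity and Computational Feasibility

### 4.1 Statistical Validity

**Theorem 1 (Finite-Sample Type I Error Control).** *Suppose that $\mathbf H_0$ holds in either version of any framework, and compute (3) for that version. For all $I$ and $K$, all scores, every nonempty $\mathcal K$, and all $\epsilon,\alpha\in(0,1)$,*
$$P(p_{\mathcal K}\le\alpha)\le\alpha .$$
*Under Assumption S2, the bound also holds conditionally on all the magnitudes $|Y_{ik}|$.*

The last statement uses the same conditioning as Theorem 2 of FHZ.

### 4.2 Computational Feasibility

The optimization in (3) is generally nonconvex. A relaxation needs only one least absolute deviations regression with a lasso penalty, which is a linear program. For standard scores, put
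$$s_k=b_k\sum_iq_{ik}+\Big\{2\log(2K/\epsilon)\sum_iq_{ik}^2\Big\}^{1/2},$$
$$L(\kappa)=\inf_{\beta\in\mathbb R^K}\Big\{E|(\kappa-\beta)^T\psi(Y)|+\sum_kb_k\phi_k|\beta_k|\Big\}.$$

**Proposition 2 (A Linear Programming Test).** *Fix $\kappa$ and $0<\epsilon<\alpha<1$. For standard scores, the test that rejects when*
$$\kappa^T\mathbf T>a\min_{\beta}\Big\{\sum_i|(\kappa-\beta)^T\psi_i|+\sum_ks_k|\beta_k|\Big\}+\Big\{2\log\Big(\frac1{\alpha-\epsilon}\Big)\sum_i(\kappa^T\psi_i)^2\Big\}^{1/2}\tag{4}$$
*has level $\alpha$ under Assumption S1, for all $I$ and $K$. Under Assumption S3, its power tends to one if $\kappa^T\mu_F>aL(\kappa)$.*

For $\kappa\ge0$, the choices $\beta=0$ and $\beta=\kappa$ in $aL(\kappa)$ give $B_{\rm cl}(\kappa)$ and $B_{\rm FHZ}(\kappa)$. Thus the relaxation is already consistent throughout both earlier consistency regions.

## 5 Consistency and Efficiency

In this section, Assumption S3 holds and $\epsilon=1/I$. Unless stated otherwise, the results hold for every framework and both versions.

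### 5.1 The Sharp Design Sensitivity Boundary

**Definition 1.** A law $\Pi$ of $(\Omega,Y)\in\Theta\times\mathbb R^K$ is *calibrated* if
$$E_\Pi\{r_k(\Omega,Y)\mid\Omega,\xi_k(Y)\}=0,\qquad k=1,\dots,K.$$
Write $P_\Pi$ for the law of $(V,Y)$ when $V\in\{\pm1\}$ satisfies $E(V\mid\Omega,Y)=\Omega_0$. The *bias set* and the *sharp bias* are
$$\mathcal M=\{E_\Pi[\Omega_0\psi(Y)]:\Pi\text{ calibrated},\ Y\sim M\},\qquad B(\kappa)=\sup_{m\in\mathcal M}\kappa^Tm.$$

The set $\mathcal M$ is compact and convex by Lemma S2. If it is empty, then $B=-\infty$. In the unrestricted version it is nonempty whenever $M$ is symmetric, because $\Omega=0$ is then calibrated. Symmetry means that $Y$ and $-Y$ have the same law, which holds when the units within a pair are labelled at random.

**Theorem 2 (Design Sensitivity Boundary).** *Let $\mathcal K$ be a single nonzero vector, or the minimax, chi-bar or Scheffé set. Let $\mathcal K^*=\mathbb R_+^K\setminus\{0\}$ for the minimax method, and $\mathcal K^*=\mathcal K$ otherwise.*

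*(i) If $\kappa^T\mu_F>B(\kappa)$ for some $\kappa\in\mathcal K^*$, then $p_{\mathcal K}\to0$ almost surely.*

*(ii) If $\kappa^T\mu_F<B(\kappa)$ for every $\kappa\in\mathcal K^*$, then $p_{\mathcal K}\to1$ in probability.*

For a fixed combination, the boundary is therefore $B(\kappa)=\kappa^T\mu_F$. For the converse, call a sequence of tests *asymptotically valid* if its rejection probability has limit superior at most $\alpha$ along every null sequence of pairs in the chosen framework and version.

**Theorem 3 (Optimality).** *An asymptotically valid sequence of tests has power with limit superior at most $\alpha$ in each of the following cases.*

*(i) The tests are functions of $(\kappa^T\mathbf T,\mathbf Y)$, nondecreasing in $\kappa^T\mathbf T$, and $\kappa^T\mu_F<B(\kappa)$.*

*(ii) The tests are functions of $(\mathbf T,\mathbf Y)$, nondecreasing in each coordinate of $\mathbf T$, and $\kappa^T\mu_F<B(\kappa)$ for all nonzero $\kappa\ge0$.*

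*(iii) The tests are arbitrary, and no square-integrable score function $\psi$ and weight $\kappa$ satisfy $\kappa^T\mu_F>B(\kappa)$.*

Part (i) covers every critical value for $\kappa^T\mathbf T$ that is computed from the outcomes. Part (iii) shows that if any valid test is consistent against $F$, then so is a calibrated test with suitable scores.

### 5.2 Comparison with the Earlier Boundaries

Let $\mathcal H$ be the linear space of functions
$$h(\omega,y)=\sum_kc_k(\omega,\xi_k(y))\,r_k(\omega,y),$$
where each $c_k$ is smooth and has compact support in the open set on which its argument $|y_k|$ is positive. Put $\omega^*=(a,b_1,\dots,b_K)$. Say that $M$ is *saturated* if some calibrated law with $Y\sim M$ has $\Omega=\pm\omega^*$ almost surely. In words, the outcomes are compatible with maximal confounding in every pair.

**Theorem 4 (Sharp Bias).**

*(i) For every $\kappa$,*
$$B(\kappa)=\inf_{h\in\mathcal H}E_M\max_{\omega\in\Theta}\{\omega_0\kappa^T\psi(Y)-h(\omega,Y)\}.$$

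*(ii) For standard scores and $\kappa\ge0$,*
$$B(\kappa)\le aL(\kappa)\le\min\{B_{\rm FHZ}(\kappa),B_{\rm cl}(\kappa)\}.$$
*The first inequality is an equality in the unrestricted version of $\Theta_{\rm box}$ when $M$ is a symmetric law on $\{-1,0,1\}^K$ and $\psi(y)=y$.*

*For the remaining parts, let $\Theta$ be $\Theta_{\rm I}$ or $\Theta_{\rm II}$ with all $\lambda_k,\delta_k>0$. Let the scores be standard, with $\psi_k(Y)\ne0$ almost surely for each $k$, and let $\kappa\ge0$ be nonzero.*

*(iii) If $M$ is saturated, then $B(\kappa)=B_{\rm FHZ}(\kappa)$. Otherwise $B(\kappa)<B_{\rm FHZ}(\kappa)$, and also $B(\kappa)<B_{\rm cl}(\kappa)$ provided that $\kappa^T\psi(Y)\neq0$ almost surely.*

*(iv) In the independent version, saturation requires*
$$E_M(S_kS_l\mid|Y_1|,\dots,|Y_K|)=b_kb_l\quad\text{almost surely, for all }k\ne l,\tag{5}$$
*where $S_k=\operatorname{sign}(Y_k)$. In the unrestricted version, a symmetric $M$ is saturated if and only if*
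$$\sum_kb_kE_Mf_k(|Y_k|)\le E_M\Big|\sum_kf_k(Y_k)\Big|\quad\text{for all odd integrable }f_1,\dots,f_K.\tag{6}$$

Every unsaturated point of the FHZ boundary therefore belongs to the new consistency region. For $K=1$, condition (6) always holds, in agreement with the amplification of Rosenbaum and Silber (2009). For $K\ge2$, under the assumptions of FHZ, the improvement is strict whenever identity (5) fails.

### 5.3 Bahadur–Rosenbaum Efficiency

The Bahadur–Rosenbaum slope of a $p$-value $p$ is the limit of $-2I^{-1}\log p$ (Rosenbaum, 2015). Define
$$J(\kappa)=\inf_{G,\Pi}\operatorname{KL}(G\,\|\,P_\Pi).$$
Here $\Pi$ ranges over all calibrated laws, and $G$ ranges over laws of $(V,Y)$ with $Y\sim M$ and $E_G\{V\kappa^T\psi(Y)\}\ge\kappa^T\mu_F$.

**Theorem 5 (Optimal Slope).** *Suppose $\kappa^T\mu_F<E|\kappa^T\psi(Y)|$. Consider $p$-values that are valid for every $I$, are functions of $(\kappa^T\mathbf T,\mathbf Y)$, and are nonincreasing in $\kappa^T\mathbf T$.*

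*(i) Each of them satisfies $P\{-I^{-1}\log p>J(\kappa)+\eta\}\to0$ for every $\eta>0$. One of them, not depending on $F$, satisfies $-I^{-1}\log p\to J(\kappa)$ in probability.*

*(ii) $J(\kappa)>0$ if and only if $\kappa^T\mu_F>B(\kappa)$.*

*(iii) The slope $2J(\kappa)$ is at least the classic slope at $\Gamma=\Lambda$. In the independent version, with standard scores and $\kappa\ge0$, it is also at least the slope in Theorem 5 of FHZ.*

The $p$-value in (i) differs from (3). It is a monotone modification of the partition tests of Hoeffding (1965) and Tusnády (1977). Ram and Ramdas (2026) use a related compactness argument for general i.i.d. nulls.

## 6 Examples

### 6.1 Two Binary Outcomes

**Proposition 3.** *Let $M$ be symmetric on $\{\pm1\}^2$, with $\gamma=P(Y_1=Y_2)$. Take $\psi(y)=y$, $\kappa=(1/2,1/2)$ and $0<\delta_1<\delta_2$, and put $\bar b=(b_1+b_2)/2$. In the unrestricted version, the sharp biases for $\Theta_{\rm II}$ and $\Theta_{\rm box}$ are*
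$$B_{\rm II}=a\min\Big\{\bar b,\ \gamma,\ (1-\gamma)\frac{b_1+b_2}{b_2-b_1}\Big\},\qquad B_{\rm box}=a\min\{\bar b,\ \gamma,\ b_1+1-\gamma\}.$$
*When $\gamma=1$, the sharp bias for $\Theta_{\rm I}$ is $B_{\rm I}=b_1\tanh\{(\lambda_1+\lambda_2\delta_1/\delta_2)/2\}$.*

Here $B_{\rm FHZ}=a\bar b$ and $B_{\rm cl}=a\gamma$, so the third term in each minimum is new. Take $\Lambda=4$, $(\Delta_1,\Delta_2)=(3,19)$ and $\gamma=0.95$. Each analysis is consistent once $\kappa^T\mu_F$ exceeds the following value.

| Classic at $\Gamma=\Lambda$ | FHZ | Sharp, $\Theta_{\rm box}$ | Sharp, $\Theta_{\rm II}$ |
|---|---|---|---|
| 0.570 | 0.420 | 0.330 | 0.105 |

For $\Lambda>1$, the ratio $\min\{B_{\rm FHZ},B_{\rm cl}\}/B_{\rm II}$ diverges as $\gamma\to1$. At $\gamma=1$ we have $B_{\rm II}=0<B_{\rm I}$. A single confounder cannot act with different strengths on two identical outcomes, whereas two confounders can be aligned so that their effects agree.

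### 6.2 Gaussian Outcomes

FHZ study $VY\sim N(\theta,\Sigma)$ with $K=2$, unit variances, correlation $\rho$ and $\psi(y)=y$. With random labels, $M$ is the equal mixture of $N(\theta,\Sigma)$ and $N(-\theta,\Sigma)$.

In the unrestricted version, take $\theta=(0.25,0.25)$, $\rho=0$ and $\kappa=(1/2,1/2)$. Then $\phi_k\approx0.8227$ and $E|\kappa^TY|\approx0.5991$. Condition (6) fails for $f_k(y)=y/2$ once the common $\Delta$ is at least $6.4$. For all such $\Delta$, the sharp bias is strictly below both earlier values.

In the independent version, calibration implies $|E(S_1S_2\mid|Y_1|,|Y_2|)|\le b_1b_2<1$, by Lemma S1. Put $\nu=\Sigma^{-1}\theta$. Under $M$, the odds of equal signs at magnitudes $(t,t)$ are
$$\exp\Big(\frac{2\rho t^2}{1-\rho^2}\Big)\frac{\cosh\{(\nu_1+\nu_2)t\}}{\cosh\{(\nu_1-\nu_2)t\}}.$$
These odds tend to $0$ or $\infty$ as $t\to\infty$ if $\rho\ne0$ or $\theta_1\theta_2\neq0$. The odds are continuous in the magnitudes, so $\mathcal M$ is empty. In every Gaussian setting simulated by FHZ, the calibrated test is thus consistent at all finite parameter values.

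This last fact is mainly a warning about the independence assumption. Correlated Gaussian outcomes contradict it even when $\theta=0$. We recommend the unrestricted version.

## 7 Conclusion and Discussion

Checking a proposed confounder against the outcomes gives finite-sample validity without conditional independence. It also gives the best design sensitivity boundary available to a given linear statistic.

There are three limitations. First, our power results are asymptotic with $K$ fixed, and we do not claim greater power than FHZ at every sample size. Second, we have no efficient algorithm for (3), and the radius $\tau_I$ is conservative. The test (4) is the practical choice, although it is not always sharp. Third, $\Theta_{\rm I}$ and $\Theta_{\rm II}$ treat the $\delta_k$ as exact coefficients, so their sharp biases need not increase with $\Delta_k$. A claim of robustness to all confounders up to given strengths can be based on $\Theta_{\rm box}$.

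# Supplementary Materials

## A Assumptions

**Assumption S1 (Null model).** Given the matching and the confounders, the pairs $(V_i,Y_i)$ are independent, $V_i$ is independent of $Y_i$, and (1) holds with $\omega_i\in\Theta$. The laws of the $Y_i$ are otherwise arbitrary and may differ across pairs.

**Assumption S2 (Independent version).** In addition, $Y_{i1},\dots,Y_{iK}$ are independent for each $i$.

**Assumption S3 (Power).** The number $K$ is fixed and the $(V_i,Y_i)$ are i.i.d. from $F$. For a Borel function $\psi$ with $E\|\psi(Y)\|^2<\infty$, we have $I^{-1}\sum_i\|\psi_i-\psi(Y_i)\|^2\to0$ almost surely. For standard scores, $\psi_k(y)=q_k(|y_k|)\operatorname{sign}(y_k)$ with $q_k\ge0$ and $q_k(0)=0$.

Assumption S3 follows from the fourth-moment conditions of FHZ. It implies that, almost surely,
$$\mathbf T/I\to\mu_F,\qquad I^{-1}\sum_i\psi_i\psi_i^T\to E\{\psi(Y)\psi(Y)^T\},\qquad \max_i\|\psi_i\|=o(\sqrt I).\tag{7}$$
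We complete all probability spaces, so that the supremum in (3) is measurable.

## B Supplementary Lemmas

**Lemma S1 (Calibrated laws are null mixtures).** *If $\Pi$ is calibrated, an i.i.d. sequence from $P_\Pi$ is a mixture of null sequences. In the independent version, the nonzero signs of $Y$ are independent with means $\Omega_k$, given $\Omega$ and all magnitudes. Conversely, the average of finitely many null pair laws equals $P_\Pi$ for some calibrated $\Pi$.*

*Proof.* In the unrestricted version, condition on $(\Omega_i)_{i\ge1}$. Calibration then gives (1), and $V_i$ is independent of $Y_i$.

In the independent version, condition also on the magnitudes. Each nonzero sign has conditional mean $\Omega_k$ given all the other signs. Each sign is therefore independent of the rest, so the signs are mutually independent. The magnitudes are now constant, so Assumptions S1 and S2 hold.

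For the converse, let $\Pi$ be the law of $(\omega_N,Y_N)$ for an independent, uniformly chosen index $N$. ∎

**Lemma S2 (Test functions and compactness).**

*(i) Each $h\in\mathcal H$ is bounded and continuous. A law $\Pi$ is calibrated if and only if $E_\Pi h=0$ for all $h\in\mathcal H$.*

*(ii) For each $h\in\mathcal H$ there is a constant $C_h$ with $|\sum_ih(\omega_i,Y_i)|\le C_hR(\boldsymbol\omega)$.*

*(iii) The set $\mathcal Q$ of laws on $\Theta\times\mathbb R^K$ with $Y\sim M$ is convex and weakly compact, and so is its calibrated subset. For $f\in L^1(M)$, the map $\Pi\mapsto E_\Pi\{\Omega_0f(Y)\}$ is continuous on $\mathcal Q$.*

*Proof.* (i) The function $r_k$ is discontinuous only where $y_k=0$, and $c_k$ vanishes near that set. The signed measure $A\mapsto E_\Pi[r_k1\{(\Omega,\xi_k)\in A\}]$ is carried by the open set where $|y_k|>0$. It vanishes if and only if it integrates every smooth function with compact support in that set to zero.

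(ii) A smooth, compactly supported function $c$ on $\mathbb R^d$ satisfies
$$c(t)=(-1)^d\int1\{t\le x\}\,\partial_1\cdots\partial_dc(x)\,dx.$$
Take $C_h=\sum_k\int|\partial_1\cdots\partial_dc_k|$.

(iii) The set $\mathcal Q$ is convex, tight and closed. By (i), calibration is a closed linear condition. Replacing $f$ by a bounded continuous $f'$ changes the map by at most $E_M|f-f'|$, uniformly on $\mathcal Q$. Such functions are dense in $L^1(M)$. ∎

**Lemma S3 (Limits of data-dependent arrays).** *Under Assumption S3, the following holds with probability one. For every array $(x_{Ii})$ in a compact Euclidean set, the empirical laws of $(x_{Ii},Y_i)_{i\le I}$ are tight. Any subsequential limit is the law of a pair $(X,Y)$ with $Y\sim M$. Along that subsequence, $I^{-1}\sum_ig(x_{Ii})\psi_i\to E\{g(X)\psi(Y)\}$ for every continuous $g$.*

*Proof.* Choose bounded continuous functions $\psi^{(n)}$ converging to $\psi$ in $L^1(M)$. With probability one, the empirical law of the $Y_i$ converges weakly to $M$, and for every $n$,
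$$\limsup_I I^{-1}\sum_i\|\psi_i-\psi^{(n)}(Y_i)\|\le E\|\psi(Y)-\psi^{(n)}(Y)\|.$$
This event does not depend on the array. On it, tightness and the statement about the marginal are immediate. The last claim holds with $\psi^{(n)}$ in place of the scores, by weak convergence. Now let $n\to\infty$. ∎

**Lemma S4 (Sampling a confounder).** *Let $\Pi\in\mathcal Q$ be calibrated, and put $m=E_\Pi\{\Omega_0\psi(Y)\}$. Given the data, draw the $\Omega_i$ independently from $\Pi(\cdot\mid Y_i)$. Let $R_n$ be the statistic $R$ computed from $(\Omega_i,Y_i)_{i\le n}$. Then*
$$\max_{n\le I}R_n=O_p(\sqrt I),\qquad \max_{n\le I}\Big\|\sum_{i\le n}\Omega_{i0}\psi_i-nm\Big\|=o_p(I).$$

*Proof.* The $(\Omega_i,Y_i)$ are i.i.d. from $\Pi$. The second claim follows from the strong law and Assumption S3.

For the first, the functions $r_k1\{(\omega,\xi_k)\le x\}$ have mean zero. For each $k$ they form a bounded VC-subgraph class. For such a class, the expected supremum of the absolute centered sums of $n$ i.i.d. terms is $O(\sqrt n)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $ER_I=O(\sqrt I)$. Since $R_n$ is a nonnegative submartingale, Doob's maximal inequality gives the claim. ∎

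## C Proofs of the Main Results

We use the following inequality of Hoeffding (1963). If the $X_i$ are independent and centered, and $X_i$ lies in an interval of length $2c_i$, then $P\{\sum_iX_i>(2x\sum_ic_i^2)^{1/2}\}\le e^{-x}$ for $x>0$.

### C.1 Proposition 1

Fix $\Lambda$ and take $b_k=b=1/K$ for all $k$. Let $\omega_i=\omega^*$ and $Y_{i1}=\dots=Y_{iK}\in\{\pm1\}$, and use sign scores. Take $\kappa=(1,\dots,1)$.

For every configuration, (2) assigns $\kappa^T\mathbf T$ a mean of at most $IKab$ and a variance of at most $I(K+K^2b^2)=I(K+1)$. Both tests therefore reject when
$$K\sum_i(V_iY_{i1}-ab)\ge\{I(K+1)\chi^2_{K,1-\alpha}\}^{1/2}.$$
By the central limit theorem, the probability of this event converges to
$$1-\Phi\Big(\Big\{\frac{(K+1)\chi^2_{K,1-\alpha}}{K^2(1-a^2b^2)}\Big\}^{1/2}\Big).$$
As $K\to\infty$, this tends to $1-\Phi(1)>0.158$. ∎

### C.2 Theorem 1

Let $\boldsymbol\omega$ be the true configuration. Fix $k$ and condition on $\xi_k(Y_1),\dots,\xi_k(Y_I)$. The residuals $r_k(\omega_i,Y_i)$ are then independent and centered, and each lies in an interval of length 2.

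The points $(\omega_i,\xi_k(Y_i))$ have at most $2K+1$ coordinates. As $x$ varies, the indicator in $R$ therefore selects at most $I^{2K+1}$ distinct nonempty sets of pairs. For each such set, the absolute sum exceeds $\tau_I$ with probability at most
$$2e^{-\tau_I^2/(2I)}=\epsilon/(KI^{2K+1}).$$
A union bound over the sets, and then over $k$, gives $P(\boldsymbol\omega\notin\mathcal C)\le\epsilon$.

Given $\mathbf Y$, the quantity $p(\boldsymbol\omega)$ is an exact randomization $p$-value. For $\alpha\ge\epsilon$,
$$P(p_{\mathcal K}\le\alpha)\le P(\boldsymbol\omega\notin\mathcal C)+P\{p(\boldsymbol\omega)\le\alpha-\epsilon\}\le\alpha.$$
For $\alpha<\epsilon$ the test never rejects.

Under Assumption S2, the conditional law of the data given all magnitudes again satisfies Assumptions S1 and S2. This proves the last statement. ∎

### C.3 Proposition 2

Condition on the magnitudes of outcome $k$. The sum $\sum_i\omega_{i0}\psi_{ik}$ has independent terms in $[-aq_{ik},aq_{ik}]$. Its mean has absolute value at most $ab_k\sum_iq_{ik}$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ we have $|\sum_i\omega_{i0}\psi_{ik}|\le as_k$ for all $k$.

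On that event, for every $\beta$,
$$\kappa^T\mu_{\boldsymbol\omega}=\sum_i\omega_{i0}(\kappa-\beta)^T\psi_i+\sum_k\beta_k\sum_i\omega_{i0}\psi_{ik}\le a\sum_i|(\kappa-\beta)^T\psi_i|+a\sum_ks_k|\beta_k|.$$
Given $\mathbf Y$, the variable $\kappa^T(\mathbf T-\mu_{\boldsymbol\omega})$ exceeds the last term of (4) with probability at most $\alpha-\epsilon$. This proves validity.

Under Assumption S3, $s_k/I\to b_k\phi_k$. Inserting any fixed $\beta$ shows that the right side of (4), divided by $I$, has limit superior at most $aL(\kappa)$. Consistency follows from (7). ∎

### C.4 Theorem 2

**Part (i).** Work on the event of Lemma S3 and (7). Take any configurations $\boldsymbol\omega^{(I)}\in\mathcal C$ along a subsequence of sample sizes. By Lemma S3, their joint empirical laws with the $Y_i$ have a subsequential limit $\Pi\in\mathcal Q$. Since $\tau_I=o(I)$, parts (i) and (ii) of Lemma S2 show that $\Pi$ is calibrated. Hence every limit point of $\mu_{\boldsymbol\omega^{(I)}}/I$ lies in $\mathcal M$. In particular, if $\mathcal M$ is empty, then $\mathcal C$ is eventually empty.

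It follows that, for some $\eta>0$ and all large $I$,
$$\kappa^T(\mathbf T-\mu_{\boldsymbol\omega})\ge\eta I\quad\text{for all }\boldsymbol\omega\in\mathcal C.$$
The vector $\kappa$ is a nonnegative combination of finitely many fixed members of $\mathcal K$. For each $\boldsymbol\omega\in\mathcal C$, one of these members therefore has numerator at least a fixed positive multiple of $I$. Their denominators are $O(\sqrt I)$ uniformly, by (7). Thus $D(\boldsymbol\omega)\ge c\sqrt I$ on $\mathcal C$ for some $c>0$.

The vector $\mathbf T-\mu_{\boldsymbol\omega}$ always lies in the range of $\Sigma_{\boldsymbol\omega}$. By the Cauchy–Schwarz inequality,
$$D(\boldsymbol\omega)^2\le(\mathbf T-\mu_{\boldsymbol\omega})^T\Sigma_{\boldsymbol\omega}^{+}(\mathbf T-\mu_{\boldsymbol\omega}),$$
where $\Sigma^+$ is the pseudoinverse. When the $V_i$ are redrawn, the right side has mean at most $K$. Markov's inequality gives $p(\boldsymbol\omega)\le K/(c^2I)$ on $\mathcal C$, so $p_{\mathcal K}\to0$.

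**Part (ii), one-sided methods.** For a single vector $\kappa$, choose $m\in\mathcal M$ with $\kappa^Tm>\kappa^T\mu_F$. For the minimax and chi-bar methods, the minimax theorem gives
$$\max_{m\in\mathcal M}\min_k(m-\mu_F)_k=\min_{\kappa\ge0,\ \sum_k\kappa_k=1}\{B(\kappa)-\kappa^T\mu_F\}>0,\tag{8}$$
and we choose a maximizing $m$.

Draw $\boldsymbol\Omega=(\Omega_i)$ as in Lemma S4, from a calibrated law with bias $m$. Since $\tau_I/\sqrt I\to\infty$, we have $\boldsymbol\Omega\in\mathcal C$ with probability tending to one.

Normalize the members of $\mathcal K$ to have unit $\ell_1$ norm. With probability tending to one, all their numerators are at most $-\eta I$ for some $\eta>0$, and their denominators are $O(\sqrt I)$. Hence $D(\boldsymbol\Omega)\le-c\sqrt I$ for some $c>0$. The redrawn statistic is at least any one fixed deviate, which has mean zero and variance at most one. Chebyshev's inequality gives $p(\boldsymbol\Omega)\ge1-1/(c^2I)$.

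**Part (ii), Scheffé method.** The hypothesis says that $\mu_F$ is interior to $\mathcal M$. This forces $E\{\psi(Y)\psi(Y)^T\}$ to be positive definite, since otherwise $\mathcal M$ would lie in a hyperplane. Choose $m_0,\dots,m_K\in\mathcal M$ whose convex hull contains a closed ball $\mathcal B$ of positive radius centered at $\mu_F$.

For each $l$, draw a sequence $\boldsymbol\Omega^{(l)}$ with bias $m_l$ as in Lemma S4. Let $A_l:[0,1]\to\mathbb R^K$ be the linear interpolation of $n/I\mapsto I^{-1}\sum_{i\le n}\Omega^{(l)}_{i0}\psi_i$.

For $x\in\mathcal B$ with barycentric coordinates $\pi_0,\dots,\pi_K$, put $t_l=\pi_0+\dots+\pi_l$ and $t_{-1}=0$. Define
$$A(x)=\sum_{l=0}^K\{A_l(t_l)-A_l(t_{l-1})\}.$$
This map is continuous, and $\sup_{x\in\mathcal B}\|A(x)-x\|\to0$ in probability by Lemma S4. With probability tending to one, $x\mapsto x-A(x)+\mathbf T/I$ therefore maps $\mathcal B$ into itself. Brouwer's theorem gives a point $x$ with $A(x)=\mathbf T/I$.

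For this $x$, set $\omega_i=\Omega_i^{(l)}$ when $It_{l-1}<i\le It_l$. Rounding the block endpoints gives
$$\|\mathbf T-\mu_{\boldsymbol\omega}\|\le2(K+1)\max_i\|\psi_i\|=o(\sqrt I).$$
Each block sum is a difference of two initial sums. Lemma S4 therefore gives $R(\boldsymbol\omega)=O_p(\sqrt I)$, and $\boldsymbol\omega\in\mathcal C$ with probability tending to one.

Since $\Sigma_{\boldsymbol\omega}\succeq(1-a^2)\sum_i\psi_i\psi_i^T$, we obtain $D(\boldsymbol\omega)\to0$ in probability. The redrawn statistic is at least the absolute value of the standardized first coordinate. By (7) and the Berry–Esseen inequality, that coordinate is asymptotically standard normal, uniformly in $\boldsymbol\omega$. Hence $p(\boldsymbol\omega)\to1$ in probability. ∎

### C.5 Theorem 3

In case (i), choose $m\in\mathcal M$ with $\kappa^Tm>\kappa^T\mu_F$. In case (ii), use (8) to choose $m\in\mathcal M$ exceeding $\mu_F$ in every coordinate. Draw $\Omega_i$ as in Lemma S4, and then draw independent signs $V_i'$ with means $\Omega_{i0}$. Put $\mathbf T'=\sum_iV_i'\psi_i$.

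The two data sets $(\mathbf V,\mathbf Y)$ and $(\mathbf V',\mathbf Y)$ have the same outcomes. Also $\mathbf T/I\to\mu_F$ and $\mathbf T'/I\to m$. By monotonicity, with probability tending to one the test rejects on the second data set whenever it rejects on the first. By Lemma S1, the second is a mixture of null sequences. The reverse Fatou lemma bounds the limit superior of its rejection probability by $\alpha$.

For (iii), let
$$\mathcal G=\{E_\Pi(\Omega_0\mid Y):\Pi\in\mathcal Q\text{ calibrated}\}.$$
By Lemma S2, this is a convex, weakly compact subset of $L^2(M)$. If $E_F(V\mid Y)\notin\mathcal G$, strict separation gives $f\in L^2(M)$ with
$$E_F\{Vf(Y)\}>\sup_{g\in\mathcal G}E_M(gf).$$
Using $f$ as the first coordinate of $\psi$, with $\kappa=(1,0,\dots,0)$, contradicts the hypothesis. Thus $F=P_\Pi$ for a calibrated $\Pi$. Lemma S1 and the reverse Fatou lemma now apply to the original data. ∎

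### C.6 Theorem 4

Write $\zeta=\kappa^T\psi(Y)$.

**Part (i).** By Lemma S2, $\inf_{h\in\mathcal H}E_\Pi(\Omega_0\zeta-h)$ equals $E_\Pi(\Omega_0\zeta)$ if $\Pi$ is calibrated, and equals $-\infty$ otherwise. The objective is affine and continuous in each argument, with the supremum norm on $\mathcal H$. The set $\mathcal Q$ is compact and convex. Under these conditions the supremum and infimum may be exchanged (Sion, 1958), so
$$B(\kappa)=\inf_{h\in\mathcal H}\sup_{\Pi\in\mathcal Q}E_\Pi(\Omega_0\zeta-h).$$
The inner supremum is at most the expected pointwise maximum. It comes within $\eta$ of that value if $\Omega$ is taken to be the first $\eta$-maximizer in a countable dense subset of $\Theta$.

**Part (ii).** For calibrated $\Pi\in\mathcal Q$, conditioning on $(\Omega,\xi_k(Y))$ gives
$$E_\Pi\{\Omega_0\psi_k(Y)\}=E_\Pi\{\Omega_0\Omega_kq_k(|Y_k|)\}.\tag{9}$$
This has absolute value at most $ab_k\phi_k$. Splitting $\kappa=(\kappa-\beta)+\beta$ gives $B(\kappa)\le aL(\kappa)$. The choices $\beta=\kappa$ and $\beta=0$ give the second inequality.

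For the equality case, finite linear programming duality gives
$$L(\kappa)=\max\big\{E[g(Y)\kappa^TY]:\ |g|\le1,\ |E[g(Y)Y_k]|\le b_k\phi_k\text{ for all }k\big\}.$$
Since $M$ is symmetric, we may replace an optimal $g$ by its odd part. Let $U\in\{\pm1\}$ have $E(U\mid Y)=g(Y)$. Put $b_k'=E\{g(Y)Y_k\}/\phi_k$, with $b_k'=0$ if $\phi_k=0$.

Given $U$, the law of $Y$ is $(1+Ug)M$. Under this law, $Y_k$ has mean $Ub_k'\phi_k$ and $|Y_k|$ has mean $\phi_k$. Hence $\Omega=U(a,b_1',\dots,b_K')\in\Theta_{\rm box}$ is calibrated, and $E(\Omega_0\zeta)=aL(\kappa)$.

**Part (iii).** If $M$ is saturated, then (9) and part (ii) give $B(\kappa)=B_{\rm FHZ}(\kappa)$.

Suppose that $M$ is not saturated. If $\mathcal M$ is empty, there is nothing to prove. Otherwise let $\Pi$ attain $B(\kappa)$. If $B(\kappa)=B_{\rm FHZ}(\kappa)$, then (9) forces $\Omega_0\Omega_k=ab_k$ almost surely for each $k$ with $\kappa_k>0$. If $B(\kappa)=B_{\rm cl}(\kappa)$ and $\zeta\ne0$ almost surely, then $\Omega_0=a\operatorname{sign}(\zeta)$ almost surely.

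In either case $|\Omega_0|=a$. Because all $\lambda_k$ are positive, the only points of $\Theta$ with this property are $\pm\omega^*$. So $M$ would be saturated, a contradiction.

**Part (iv).** Suppose that $\Omega=U\omega^*$ is calibrated, with $U\in\{\pm1\}$ and $Y\sim M$. In the independent version, Lemma S1 gives (5). In the unrestricted version, $E\{Uf_k(Y_k)\}=b_kEf_k(|Y_k|)$ for odd $f_k$. Summing over $k$ gives (6).

Conversely, assume (6). Applying it to both $(f_k)$ and $(-f_k)$ shows that
$$\sum_kf_k(Y_k)\mapsto\sum_kb_kEf_k(|Y_k|)$$
is a well-defined linear functional of norm at most one on a subspace of $L^1(M)$. By the Hahn–Banach theorem, it is represented by a function $g$ with $|g|\le1$. By symmetry, we may take $g$ odd.

Let $E(U\mid Y)=g(Y)$. For any bounded function $c$ of $|Y_k|$, we have $E(cS_k)=E(cg)=0$ and $E(cgS_k)=b_kE(c)$. Therefore, for $u=\pm1$,
$$2E[1\{U=u\}\,c\,(S_k-ub_k)]=E[(1+ug)\,c\,(S_k-ub_k)]=0.$$
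Thus $\Omega=U\omega^*$ is calibrated. ∎

### C.7 Theorem 5

Write $\zeta=\kappa^T\psi(Y)$, $\mu=\kappa^T\mu_F$ and $J=J(\kappa)$.

**Upper bound.** First, the value of $J$ is unchanged if we require $E_G(V\zeta)>\mu$. To see this, let $G'$ have $Y\sim M$ and $V\zeta=|\zeta|$. Let $\Pi'$ have $\Omega=0$, with $Y$ drawn from $M$ and its coordinates multiplied by independent fair signs. Then $\Pi'$ is calibrated and $\operatorname{KL}(G'\|P_{\Pi'})\le(K+1)\log2$. Mixing any feasible $(G,\Pi)$ with a small weight on $(G',\Pi')$ makes the constraint strict. Joint convexity of the divergence shows that the added cost tends to zero with the weight.

Take a strictly feasible $(G,\Pi)$ with finite divergence $J'$. We use the change-of-measure argument of Raghavachari (1970). By Lemma S1, $p$ is valid under i.i.d. sampling from $P_\Pi$. Let $\ell_I$ be the log likelihood ratio of $G^I$ to $P_\Pi^I$. By the law of large numbers,
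$$G^I\{p\le e^{-I(J'+2\eta)}\}\le G^I\{\ell_I>I(J'+\eta)\}+e^{-I\eta}\to0.$$
Couple samples from $F$ and $G$ so that they share $\mathbf Y$. With probability tending to one, the sample from $F$ has the smaller value of $\kappa^T\mathbf T$, and hence a $p$-value at least as large. Letting $J'$ approach $J$ proves the first claim of (i).

**Construction.** Give $[-\infty,\infty]^K$ the arctangent metric. Partition it into $N\le\sqrt I$ cells whose diameters tend to zero. Let $\operatorname{KL}_I$ be the divergence between the laws induced on the $2N$ sets $\{v\}\times\text{cell}$. For $\mathbf v\in\{\pm1\}^I$, let $\widehat G_{\mathbf v}$ be the empirical law of the $(v_i,Y_i)$. Put
$$\widehat J=\inf\Big\{\operatorname{KL}_I(\widehat G_{\mathbf v}\|P_\Pi):\ \sum_iv_i\kappa^T\psi_i\ge\kappa^T\mathbf T,\ \Pi\text{ calibrated}\Big\},$$
$$p=\min\{1,(I+1)^{2N}e^{-I\widehat J}\}.$$
This is a function of $(\kappa^T\mathbf T,\mathbf Y)$, nonincreasing in its first argument.

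**Validity.** Let $\bar P$ be the average of the null pair laws $P_1,\dots,P_I$. Lemma S1 gives $\widehat J\le\operatorname{KL}_I(\widehat G_{\mathbf V}\|\bar P)$.

Fix a vector $t$ of cell frequencies that has positive probability. Let $g=t/\bar P$ on cells with $\bar P>0$, and $g=0$ elsewhere. When the frequencies equal $t$, we have $\prod_ig(V_i,Y_i)=e^{I\operatorname{KL}_I(t\|\bar P)}$. By the arithmetic–geometric mean inequality,
$$E\prod_ig(V_i,Y_i)=\prod_iE_{P_i}g\le(E_{\bar P}g)^I=1.$$
So $t$ has probability at most $e^{-I\operatorname{KL}_I(t\|\bar P)}$. There are at most $(I+1)^{2N}$ frequency vectors. Hence $P(\widehat J\ge x)\le(I+1)^{2N}e^{-Ix}$, and $p$ is valid.

**Lower bound.** Work on the event of Lemma S3 and (7). Take near-minimizers $(\mathbf v_I,\Pi_I)$ along a subsequence attaining $\liminf\widehat J$. After passing to a further subsequence, $\widehat G_{\mathbf v_I}$ converges to a law $G$ with $Y\sim M$ and $E_G(V\zeta)\ge\mu$. We may also assume that $\Pi_I$ converges to a law $\Pi_\infty$ on the compact space $\Theta\times[-\infty,\infty]^K$.

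On a compact metric space, the Donsker–Varadhan formula reads
$$\operatorname{KL}(G\|P)=\sup_g\{E_Gg-\log E_Pe^g\},$$
with the supremum over continuous $g$. Every such $g$ is a uniform limit of functions constant on our cells. Therefore $\liminf\widehat J\ge\operatorname{KL}(G\|P_{\Pi_\infty})$.

The identity $E\{c(\Omega,\xi_k(Y))r_k(\Omega,Y)\}=0$ passes to $\Pi_\infty$ for continuous $c$ with compact support in $\{0<|y_k|<\infty\}$, the other coordinates being compactified. It then holds for every bounded measurable $c$ that vanishes outside this set.

Replace each infinite coordinate of $Y$ by $0$. By the preceding identity, this map turns $\Pi_\infty$ into a calibrated law. It leaves $G$ unchanged and cannot increase the divergence. Hence $\liminf\widehat J\ge J$. Since $N\log(I+1)=o(I)$, this and the upper bound prove (i).

**Part (ii).** The feasible laws $G$ form a weakly compact set, by the argument of Lemma S2(iii). Applying the preceding compactness argument to a minimizing sequence shows that the infimum defining $J$ is attained. Thus $J=0$ if and only if some $P_\Pi$ is itself a feasible $G$. This is equivalent to $B(\kappa)\ge\mu$.

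**Part (iii).** Suppose that $t\ge0$, that $\log m_t$ is $M$-integrable, and that $E_{P_\Pi}\{e^{tV\zeta}/m_t(Y)\}\le1$ for every calibrated $\Pi$. The inequality $\operatorname{KL}(G\|P)\ge E_Gg-\log E_Pe^g$ then gives
$$J\ge t\mu-E_M\log m_t.$$
The classic slope and the slope of FHZ both have the form $2\sup_{t\ge0}(t\mu-E_M\log m_t)$. It suffices to check the condition for their respective functions $m_t$.

For the classic slope, $m_t=\cosh(t\zeta)+a\sinh(t|\zeta|)$. This is at least $E(e^{tV\zeta}\mid\Omega,Y)$.

For the slope of FHZ, with $q_k=q_k(|Y_k|)$,
$$m_t=\sum_{v=\pm1}\frac{1+va}{2}\prod_k\{\cosh(t\kappa_kq_k)+vb_k\sinh(t\kappa_kq_k)\}.$$
In the independent version, Lemma S1 shows that the mean of $e^{tV\zeta}$ given $\Omega$ and all magnitudes is this same expression with $\Omega$ in place of $\omega^*$. On expanding the product, the expression is a polynomial in $\Omega$ with nonnegative coefficients. Since $|\Omega|\le\omega^*$ coordinatewise, it is at most $m_t$. ∎

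### C.8 Proposition 3

Consider laws on $\{\pm1\}^2$ with means $\omega_1$ and $\omega_2$. The probability of equal signs can take exactly the values in
$$\big[\,|\omega_1+\omega_2|/2,\ 1-|\omega_1-\omega_2|/2\,\big].$$
So every calibrated law with $Y\sim M$ satisfies
$$E|\Omega_1+\Omega_2|\le2\gamma,\qquad E|\Omega_1-\Omega_2|\le2(1-\gamma).\tag{10}$$
Conversely, take a law of $\Omega$ satisfying (10) and symmetrize it. Choose the conditional probability of equal signs to be a fixed convex combination of the two endpoints, so that its mean is $\gamma$. The resulting law is calibrated and has $Y\sim M$. Hence $B$ is the maximum of $E\{\Omega_0(\Omega_1+\Omega_2)\}/2$ subject to (10). In every framework this is at most $a\min\{\bar b,\gamma\}$.

On $\Theta_{\rm II}$, for $w\ne0$,
$$\frac{\omega_1+\omega_2}{\omega_2-\omega_1}=\frac{\sinh\{(\delta_1+\delta_2)w/2\}}{\sinh\{(\delta_2-\delta_1)w/2\}}.$$
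This ratio increases with $|w|$, because $x\coth x$ increases on $(0,\infty)$. It is therefore at most $(b_1+b_2)/(b_2-b_1)$, which with (10) gives the third upper bound. The minimum of the three bounds is attained by putting as much mass on $\pm\omega^*$ as (10) allows, and the rest at $0$.

On $\Theta_{\rm box}$, the inequality $|\omega_1+\omega_2|\le2b_1+|\omega_1-\omega_2|$ gives the third upper bound. The minimum is attained at
$$\Omega=\pm\big(a,\ tb_1,\ t\min\{b_2,\,b_1+2-2\gamma\}\big),$$
with the largest $t\in[0,1]$ allowed by (10).

On $\Theta_{\rm I}$ with $\gamma=1$, condition (10) reduces to $\delta_1w_1=\delta_2w_2$ almost surely. The objective is then largest at $|w_1|=1$. ∎
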